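# A short convergence proof for Sobolev gradient iterations with monotone Hölder continuous reaction terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karátson proved a power order error bound for the Sobolev gradient iteration applied to elliptic problems with a nondecreasing, Hölder continuous reaction term. We obtain his theorem from one inequality between real numbers, without the energy functional or a descent estimate. As in his argument, the stepsize contains a Hölder constant of the operator, which must be valid on a suitable set. The proof also shows that the error decreases in every step and is $O(n^{-\gamma/(1-\gamma)})$, where $0<\gamma<1$ is the Hölder exponent.

**Keywords.** Sobolev gradients, semilinear elliptic equation, Hölder continuity, Young's inequality

## 1 Introduction

Stationary reaction–diffusion processes lead to boundary value problems of the type

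$$-\operatorname{div}(k\nabla u)+q(x,u)=g,\qquad u_{|\partial\Omega}=0. \tag{1.1}$$

The Sobolev gradient method [5, 10] reduces (1.1) to a sequence of linear problems with one fixed elliptic operator. Its classical theory needs a smooth $q$, which excludes reactions of fractional order such as $q(x,u)=|u|^{\gamma-1}u$ with $0<\gamma<1$.

Karátson [8] treated reaction terms that are nondecreasing and $\gamma$-Hölder continuous in $u$. His general result for this class [8, Theorem 5.1] states that, with stepsizes determined by the residual and a Hölder constant of the operator, the $H_0^1$ errors satisfy

$$\min_{0\le j\le n}e_j\le c_1\,n^{-\gamma/(1+\gamma)}. \tag{1.2}$$

His proof follows Yashtini [11]. It constructs an energy functional, verifies its Gateaux differentiability, and derives a descent estimate for a general modulus of continuity. Summing the energy decrements then bounds the residuals. The operator is only locally Hölder continuous, so a localization is also needed; this is indicated in [8, Remark 3.1].

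In this paper we estimate the error itself. A Young type inequality for the real function $q(x,\cdot)$, integrated over $\Omega$, gives

$$e_{n+1}^2\le(1-m\alpha_n)\,e_n^2, \tag{1.3}$$

where $\alpha_n$ is the stepsize and $m$ is the ellipticity constant. This one estimate yields both the localization and the rate, and nothing is differentiated. The argument consists of Lemma 3.1 and the proof of Theorem 5.1. Proposition 2.1 supplies the solution and shows that a suitable Hölder constant exists.

The ingredients have precedents in optimization. The scalar inequality is a weak form of Young's inequality [12]. For Lipschitz continuous gradients, distance estimates like (1.3) are classical and go with the Baillon–Haddad inequality [2, 9]. Goujaud, Taylor and Dieuleveut [7] showed that a quadratic upper bound at the minimizer can replace smoothness in such estimates, and condition (a) in Section 4 is a Hölder version of this idea. For Hölder continuous gradients in finite dimensions, see [3, 4] for fixed stepsizes and [1, 6] for variable ones. The exponent $\gamma/(1-\gamma)$ is not new: it is obtained in [1] from energy descent, the Polyak–Łojasiewicz inequality and quadratic growth. Our contribution is the direct proof for (1.1).

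For completeness, we also recover the linear rate of [8, Theorem 5.2] for positive iterates in two dimensions, and the abstract results [8, Theorems 3.1–3.2] for potential operators. Neither is needed for (1.2).

## 2 The problem and its solvability

Let $\Omega\subset\mathbf R^d$ be a bounded domain.

**Assumptions 2.1.**

(i) $k\in L^\infty(\Omega)$ has a positive lower bound, and $g\in L^2(\Omega)$;

(ii) $q:\overline\Omega\times\mathbf R\to\mathbf R$ is continuous, and $q(x,\cdot)$ is nondecreasing for each $x\in\Omega$;

(iii) there are $c_q>0$ and $0<\gamma<1$ such that $|q(x,\xi)-q(x,\eta)|\le c_q|\xi-\eta|^\gamma$ for all $x\in\Omega$ and $\xi,\eta\in\mathbf R$.

These are the hypotheses of [8, Theorem 5.1], except that no separate growth condition is imposed.

We give $H:=H_0^1(\Omega)$ either the standard inner product $\int_\Omega\nabla u\cdot\nabla v$ or the weighted one $\int_\Omega k\nabla u\cdot\nabla v$. The chosen product and its norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. In both cases there are positive constants $m,\tilde m,C_2$ with

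$$m\|v\|^2\le\int_\Omega k|\nabla v|^2\le\tilde m\|v\|^2,\qquad \|v\|_{L^2}\le C_2\|v\|\qquad(\forall v\in H).$$

By (ii) and (iii), $q(\cdot,u)\in L^2(\Omega)$ for $u\in H$. Hence

$$\langle F(u),v\rangle=\int_\Omega\big(k\nabla u\cdot\nabla v+q(x,u)v-gv\big)\qquad(\forall v\in H)$$

defines an operator $F:H\to H$, whose zeros are the weak solutions of (1.1).

**Proposition 2.1** *Let Assumptions 2.1 hold, and put $c_H:=c_qC_2^{1+\gamma}|\Omega|^{(1-\gamma)/2}$. Then*

$$m\|u-v\|\le\|F(u)-F(v)\|\le\tilde m\|u-v\|+c_H\|u-v\|^\gamma\qquad(\forall u,v\in H), \tag{2.1}$$

*and $F$ has exactly one zero $u^*$.*

PROOF. By (ii), $\langle F(u)-F(v),u-v\rangle\ge m\|u-v\|^2$, which gives the lower bound. The upper bound follows from the Cauchy–Schwarz inequality and

$$\|q(\cdot,u)-q(\cdot,v)\|_{L^2}\le c_q\big\||u-v|^\gamma\big\|_{L^2}\le c_q|\Omega|^{(1-\gamma)/2}\|u-v\|_{L^2}^\gamma .$$

Finally, a continuous, strongly monotone operator on a real Hilbert space is bijective, by the Browder–Minty theorem [13, Theorem 26.A]. ∎

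## 3 A Young type inequality

**Lemma 3.1** *Under Assumptions 2.1, all $u,v,h\in H$ satisfy*

$$\langle F(u)-F(v),h\rangle\le\langle F(u)-F(v),u-v\rangle-\frac m2\|u-v\|^2+\int_0^1\langle F(v+th)-F(v),h\rangle\,dt. \tag{3.1}$$

PROOF. If $f:\mathbf R\to\mathbf R$ is nondecreasing and $f(0)=0$, then for all real $a,b$

$$f(a)(b-a)\le\int_a^b f\le\int_0^b f=\int_0^1f(tb)\,b\,dt,$$

since $\int_0^af\ge0$. Put $y:=u-v$. For fixed $x$, take $f(\xi):=q(x,v(x)+\xi)-q(x,v(x))$, $a:=y(x)$ and $b:=h(x)$. This gives

$$\big(q(x,u)-q(x,v)\big)(h-y)\le\int_0^1\big(q(x,v+th)-q(x,v)\big)h\,dt .$$

Also, because $|\nabla h-\nabla y|^2\ge0$,

$$k\nabla y\cdot\nabla(h-y)\le-\frac k2|\nabla y|^2+\int_0^1t\,k|\nabla h|^2\,dt .$$

Adding these two inequalities and integrating over $\Omega$ gives (3.1). Fubini's theorem applies because the integrands in $t$ are nonnegative. ∎

## 4 The Sobolev gradient iteration

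For $u_0\in H$ we consider the iteration of [8]:

$$u_{n+1}:=u_n-\alpha_nF(u_n),\qquad \alpha_n:=\Big(\frac{1+\gamma}{2M}\Big)^{1/\gamma}\|F(u_n)\|^{\frac1\gamma-1}. \tag{4.1}$$

Evaluating $F(u_n)$ means solving a linear Dirichlet problem. Its operator is $-\Delta$ for the standard inner product and $-\operatorname{div}(k\nabla\,\cdot)$ for the weighted one. Thus (4.1) includes both schemes of [8], numbered (4.4)–(4.5) and (4.8)–(4.9) there. We write $e_n:=\|u_n-u^*\|$.

The number $M>0$ is a local Hölder constant of $F$. The set on which it must be valid is left implicit in [8], and we allow either of two choices.

**Assumption 4.1.** At least one of the following holds:

(a) $\|F(v)\|\le M\|v-u^*\|^\gamma$ whenever $\|v-u^*\|\le e_0$;

(b) $\|F(v)-F(u_n)\|\le M\|v-u_n\|^\gamma$ for every $n$ and every $v$ on the segment $[u_n,u_{n+1}]$.

Condition (b) is what the descent estimate in [8] uses. It holds for any Hölder constant of $F$ on a ball containing the iterates. Condition (a) can be ensured in advance: by (2.1), $e_0\le\|F(u_0)\|/m$, so (a) holds for every

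$$M\ge\tilde m\big(\|F(u_0)\|/m\big)^{1-\gamma}+c_H .$$

The initial guess is therefore arbitrary.

## 5 Convergence estimates

### 5.1 Convergence of power order

Let $\beta:=\frac{1-\gamma}\gamma$ and $\kappa:=\big(\frac{(1+\gamma)m}{2M}\big)^{1/\gamma}$.

**Theorem 5.1** *Let Assumptions 2.1 and 4.1 hold. For either inner product, the iteration (4.1) satisfies $e_{n+1}^2\le(1-m\alpha_n)e_n^2$ for all $n\ge0$, and*

$$e_n\le c_1\,n^{-\gamma/(1-\gamma)}\qquad(\forall n\ge1),\qquad c_1:=\Big(\frac2{\beta\kappa}\Big)^{1/\beta}. \tag{5.1}$$

*In particular, (1.2) holds.*

PROOF. We prove (1.3) by induction, so we may assume $e_n\le e_0$. Put $z:=F(u_n)$ and $h:=\alpha_nz$. The stepsize in (4.1) means that $M\|h\|^\gamma=\frac{1+\gamma}2\|z\|$.

In case (a) we have $\|z\|\le Me_n^\gamma$, hence $\|h\|\le e_n\le e_0$, and we apply Lemma 3.1 to the triple $(u_n,u^*,h)$. In case (b) we apply it to $(u^*,u_n,-h)$. In either case, Assumption 4.1 bounds the integral in (3.1) by

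$$\int_0^1Mt^\gamma\|h\|^{1+\gamma}\,dt=\tfrac12\|z\|\,\|h\|=\tfrac12\alpha_n\|z\|^2,$$

while the left-hand side of (3.1) equals $\alpha_n\|z\|^2$. Therefore $\alpha_n\|z\|^2\le2\langle z,u_n-u^*\rangle-me_n^2$, and

$$e_{n+1}^2=e_n^2-\alpha_n\big(2\langle z,u_n-u^*\rangle-\alpha_n\|z\|^2\big)\le(1-m\alpha_n)e_n^2 .$$

This proves (1.3) and gives $e_{n+1}\le e_0$, which completes the induction.

By (2.1), $\|z\|\ge me_n$, so $m\alpha_n\ge\kappa e_n^\beta$. As long as $e_{n+1}>0$, Bernoulli's inequality yields

$$e_{n+1}^{-\beta}\ge e_n^{-\beta}\big(1-\kappa e_n^\beta\big)^{-\beta/2}\ge e_n^{-\beta}+\frac{\beta\kappa}2 .$$

Hence either $e_n=0$ or $e_n^{-\beta}\ge n\beta\kappa/2$, which is (5.1). ∎

**Remark 5.1** Take $k\equiv1$, $q\equiv0$ and $g\equiv0$. Then $F$ is the identity, $m=1$, and $e_{n+1}=|1-\kappa e_n^\beta|\,e_n$.

(i) If $\kappa e_0^\beta>2$, the errors increase. So some condition relating $M$ to $u_0$, such as Assumption 4.1, is unavoidable.

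(ii) If $e_0>0$ and $M=e_0^{1-\gamma}$, then (a) holds and $e_{n+1}^{-\beta}-e_n^{-\beta}\to\beta\kappa$. So the exponent in (5.1) cannot be improved under our assumptions.

### 5.2 Linear convergence for positive iterates

The next statement contains [8, Theorem 5.2]. The idea of the proof is the one used there, going back to [5, Theorem 5.4]. We only replace the Gateaux derivative of $F$ by a pointwise difference quotient of $q$.

**Assumptions 5.1.** The dimension is $d=2$, and there are $r>1$, $n_0\in\mathbf N$ and positive constants $c_\gamma,K_r$ such that:

(i) $q(x,\cdot)$ is $C^1$ on $(0,\infty)$, with $\partial_\xi q(x,\xi)\le c_\gamma\xi^{\gamma-1}$ for $x\in\Omega$ and $\xi>0$;

(ii) for $n\ge n_0$, we have $u_n>0$ a.e. and $\int_\Omega v^{r(\gamma-1)}\le K_r$ for all $v\in[u_n,u_{n+1}]$.

Let $s:=r/(r-1)$, let $C_{2s}$ be the constant of the embedding $H\subset L^{2s}(\Omega)$, and put $\Lambda:=\tilde m+c_\gamma C_{2s}^2K_r^{1/r}$.

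**Theorem 5.2** *Let Assumptions 2.1 and 5.1 hold for a sequence that satisfies $u_{n+1}=u_n-\alpha F(u_n)$ for $n\ge n_0$, where $\alpha:=2/(\Lambda+m)$. Then*

$$e_n\le\frac{\|F(u_{n_0})\|}m\Big(\frac{\Lambda-m}{\Lambda+m}\Big)^{n-n_0}\qquad(\forall n\ge n_0).$$

PROOF. Fix $n\ge n_0$ and set $c(x):=\int_0^1\partial_\xi q\big(x,u_n+t(u_{n+1}-u_n)\big)\,dt\ge0$. Then

$$q(x,u_{n+1})-q(x,u_n)=c\,(u_{n+1}-u_n)\quad\text{a.e.},$$

and Jensen's inequality gives $\|c\|_{L^r}\le c_\gamma K_r^{1/r}$. By Hölder's inequality, the formula $\langle Bv,w\rangle=\int_\Omega(k\nabla v\cdot\nabla w+cvw)$ defines a self-adjoint operator with $mI\le B\le\Lambda I$. Consequently,

$$F(u_{n+1})=(I-\alpha B)F(u_n),\qquad\|I-\alpha B\|\le\frac{\Lambda-m}{\Lambda+m}.$$

Iterating this and using $me_n\le\|F(u_n)\|$ proves the claim. ∎

### 5.3 Concluding remarks

**Finite elements.** All proofs above remain valid when $H$ is replaced by a closed subspace, such as a conforming finite element space. Then $F$ and $u^*$ denote the Galerkin operator and the Galerkin solution, and the constants $m,\tilde m,c_H$ do not depend on the mesh.

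**Potential operators.** The argument also covers the setting of [8, Theorems 3.1–3.2]. Let $F=\phi'$ be strongly monotone with constant $m$ on a real Hilbert space. Suppose that $\|F(u)-F(v)\|\le\omega(\|u-v\|)$ for all $u,v$, where $\omega$ is continuous, increasing and unbounded, with $\omega(0)=0$.

The integral in (3.1) now equals $\phi(v+h)-\phi(v)-\langle F(v),h\rangle$. Hence (3.1) is the sum of the convexity inequalities

$$\phi(v+h)\ge\phi(u)+\langle F(u),v+h-u\rangle,\qquad \phi(u)\ge\phi(v)+\langle F(v),u-v\rangle+\tfrac m2\|u-v\|^2 .$$

For $z=F(u_n)\ne0$ and $h=\alpha_nz$, the stepsize of [8, Theorem 3.1] is defined by $\int_0^1\omega(t\|h\|)\,dt=\frac12\|z\|$. The integral in (3.1) is again at most $\frac12\|z\|\,\|h\|$, so (1.3) follows as before.

If $e_n$ had a positive limit $\ell$, then $m\ell\le\|F(u_n)\|\le\omega(e_0)$ would keep $\alpha_n$ away from zero, and (1.3) would force $\ell=0$. Thus $e_n\to0$. For $\omega(t)=Mt^\gamma$ the stepsize is that of (4.1), and we obtain (5.1) when $\gamma<1$. When $\gamma=1$ we have $\alpha_n=1/M$, and (1.3) gives linear convergence.
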